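# Privacy Amplification via Compression Beyond the Mean: The Optimal Trade-off for Covariances, Marginals and Higher Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

With a trusted server, differential privacy (DP) adds essentially nothing to the communication needed to estimate a mean to a given accuracy. We determine what happens for moments of every fixed order $k$, which include covariance matrices and $k$-way marginals. We characterize the optimal privacy-accuracy-communication trade-off of sequentially interactive protocols, up to logarithmic factors, for every squared error between $1/n$ and a constant.

The trade-off follows one rule. If the task needs $N$ clients at privacy level $\varepsilon=1$ and the network sends $B$ bits in total, then privacy limits the useful length of a message to $B/N$ bits. This limit is harmless for means and polynomially costly for every $k\ge2$. For example, estimating the covariance of unit vectors in $\mathbb R^d$ to squared Frobenius error $1/d$ takes $\tilde\Theta(d^2)$ bits without privacy and $\tilde\Theta(d^{9/4})$ bits with it.

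The lower bound applies a tracing argument to long messages and a Fisher information argument to short ones. The matching scheme is non-interactive. It combines privacy amplification for tensor-valued reports with a privately learned tensor-train decomposition.

## 1 Introduction

Many tasks in federated analytics need more than an average. Principal components and regression use second moments, and contingency tables use higher ones. As with means, the clients have limited bandwidth and the published result must be private.

For means, Chen, Song, Özgür and Kairouz [1] showed that these two constraints do not compete when the server is trusted. The randomness of compression amplifies privacy, and the optimal error is essentially the larger of the errors under each constraint alone. We ask whether this remains true for $k$-th moments, and what the optimal trade-off is.

One could apply a mean estimator to the tensors $x_i^{\otimes k}$, but this ignores their structure. A $t$-bit message can describe about $t$ coordinates of $x_i$, and hence $t^k$ entries of $x_i^{\otimes k}$. Bits are therefore best spent on a few long messages. Privacy, in contrast, requires the output to draw on many clients.

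This observation alone does not prove a conflict. A protocol could read a few records in full and take one bit from many other clients, which is consistent with the separate lower bounds for privacy and communication. We prove a joint lower bound that rules out such mixtures.

Attaining that bound raises a second difficulty. The natural estimate of $x_i^{\otimes k}$ is a product of $k$ compressed copies of $x_i$. This rank-one tensor can have such a large norm that it stands out of the privacy noise. We avoid releasing it by privately learning low-dimensional subspaces, one tensor order at a time. Projection onto these subspaces retains the moment and shrinks the reports enough for amplification to apply.

**Our contributions.** For a target squared error $1/r$, a total of $B$ bits and a cap of $b$ bits per client, put

$$N=\min\big(r\sqrt d,\ \sqrt{rd^k}\big),\qquad t_*=\min(b,\ d,\ B/N).$$

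We show that, up to logarithmic factors, the target is attainable exactly when

$$n\varepsilon\ge N \tag{1}$$

and

$$B\,t_*^{\,j}\ \ge\ d\,r\min(r,d^j)\qquad\text{for } j=0,\dots,k-1. \tag{2}$$

Sufficiency (Theorem 4.3) holds with no cap or with any cap $b\ge\sqrt d$. Necessity (Theorem 4.5) holds for all sequentially interactive protocols, biased or not. It extends to fully interactive protocols when $n=\tilde O(N)$ or $B=nb$.

The two constraints interact only through the term $B/N$. For $k=1$ that term drops out, and we recover the trade-off of [1]. Table 1 shows its effect for $k\ge2$.

| Task | Range of $r$ | Bits without privacy | Bits with central DP |
|---|---|---|---|
| Mean [1] | all | $dr$ | $dr$ |
| Covariance | $r\le\sqrt d$ or $r\ge d^2$ | $dr$ | $dr$ |
| Covariance | $\sqrt d\le r\le d$ | $dr$ | $d^{3/4}r^{3/2}$ |
| Covariance | $d\le r\le d^2$ | $dr$ | $d^{3/2}r^{3/4}$ |
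| Order $k$ | $r=d^{k-1}$ | $d^k$ | $d^{\,k+\frac12-\frac1{2k}}$ |

*Table 1. Optimal total communication for squared error $1/r$, up to logarithmic factors. There is no cap, and we assume $n\varepsilon\ge N$ and $r\le n$.*

**Notation.** The order $k$ is fixed, $d\ge k+2$, and $0<\varepsilon\le1$. Constants $c,C$ depend only on $k$ and may change between occurrences. Let $\ell=\ln(nd)$. The symbols $\lesssim$, $\gtrsim$, $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\ell$. In upper bounds they also hide powers of $\ln(1/\delta)$. The symbol $\asymp$ hides constants only.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|Z\|_q$ for the $L^q$ norm of a random variable. The injective norm $\|T\|_{\rm inj}$ is the maximum of $\langle T,y_1\otimes y_2\otimes\cdots\rangle$ over unit vectors $y_l$.

## 2 Problem Formulation

**Distributed moment estimation.** Client $i\in[n]$ holds $x_i\in\mathbb R^d$ with $\|x_i\|\le1$. The server estimates

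$$T_k=\frac1n\sum_{i=1}^n x_i^{\otimes k}.$$

Its error is $\max_{x^n}\mathbb E\|\hat T-T_k\|^2$. We call $T_2$ the (uncentered) covariance.

**Protocols.** Let $\omega$ collect all random coins. It is independent of the data and, as in [1], hidden from whoever receives the output. At each step, the server uses $\omega$ and the earlier bits to stop or to choose a client. That client returns one bit, computed from its record, $\omega$ and the earlier bits. Communication from the server is free.

A protocol is *sequential* if each client's bits are consecutive. The order of clients and the message lengths may still depend on the data. Non-interactive protocols are a special case.

A protocol has *budget* $(b,B)$ if no client sends more than $b$ bits and the expected total is at most $B$ on every dataset. We take $1\le b\le\infty$ and $B\le nb$. The average per-client cost used in [1] is $B/n$.

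**Definition 2.1 (Central DP).** A protocol is $(\varepsilon,\delta)$-DP if, for datasets $x^n,x'^n$ differing in one record and every measurable set $S$,

$$\Pr(\hat T\in S\mid x^n)\le e^\varepsilon\Pr(\hat T\in S\mid x'^n)+\delta.$$

## 3 Related Works

**Privacy with limited communication.** The absence of a joint penalty for means was shown under local DP in [2] and under central DP in [1]. The idea of amplifying privacy with secret compression randomness comes from [1]. Epasto, Lyu and Manurangsi [3] show that privacy can increase a different resource, the memory of streaming algorithms.

**Private covariances and marginals.** Without a communication limit, condition (1) is attained by the Gaussian mechanism and the projection mechanism [4, 5]. Lower bounds for these problems appear in [6, 7, 8, 9]. We do not claim (1) as a contribution. Our tracing step is the score attack of [8, 9, 10].

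**Communication-limited estimation.** Barnes, Han and Özgür [11] bound the Fisher information in a message through the tails of the score. In particular, they obtain quadratic growth in the message length for subexponential scores. We follow their method for short messages. Azizyan, Krishnamurthy and Singh [12] estimate covariances from an independent random projection of each sample, without privacy. The works [13, 14] study covariance estimation when the coordinates, rather than the records, are divided among the parties.

**Techniques.** Our compressor rotates a vector and sends signs, as in [15]. The overlap calculation is the second moment method for spiked tensors [16]. The nested subspaces are those of a tensor train [17]. We also use the integration by parts behind the van Trees inequality [18], Lieb's concavity theorem in the manner of [19], and hypercontractivity [20].

## 4 Distributed Moment Estimation

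For the upper bounds, assume (1), (2), $1\le r\le n$, $b\ge\sqrt d$ and $0<\delta<1$. Append one coordinate to each record so that it becomes a unit vector in $\mathbb H=\mathbb R^{d+1}$. The original moment is a subtensor of the new one. Set

$$t=\lceil t_*\rceil,\qquad m=\min(n,B/t_*),\qquad F=\max_{0\le j<k}\frac{\min(r,d^j)}{t^j},\qquad L=C\ell^k,$$

where $C$ is sufficiently large. About $m$ clients will report, in blocks of $t$ bits.

A *compressed copy* of $x$ is produced as follows. The client and the server share a uniformly random orthonormal system $u_1,\dots,u_t$ in $\mathbb H$. The client sends the signs of $\langle u_l,x\rangle$, and the server forms

$$\hat x=a\sum_{l=1}^t\operatorname{sign}\langle u_l,x\rangle\,u_l,\qquad a=\big(t\,\mathbb E|\langle u_1,x\rangle|\big)^{-1}.$$

The number $a$ does not depend on $x$.

The next lemma calibrates the privacy noise to the overlap of two independent reports on the same record. This overlap can be much smaller than the squared norm of one report.

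**Lemma 4.1 (Amplification from small overlap).** *For each record $x$, let $Y_x$ be a bounded random vector. Let $K_x=\langle Y_x,Y'_x\rangle$, where $Y_x'$ is an independent copy. Suppose that $\|K_x\|_2\le A$ and $\mathbb Ee^{|K_x|/S}\le2$ for all $x$. Let $I_i\sim{\rm Bern}(\gamma)$, with all reports and indicators independent. Then $\sum_iI_iY_{x_i}+\mathcal N(0,\tau^2I)$ is $(\varepsilon,\delta)$-DP whenever*

$$\tau^2\ge C\,\big(2+\ln(1/\delta)\big)\max\big(S,\ A\gamma^2/\varepsilon^2\big).$$

A *feature* is either the constant $1$ or a map

$$\phi(x)=\big(\Pi x^{\otimes(p-1)}\big)\otimes x,\qquad1\le p\le k,$$

where $\Pi$ is an orthogonal projection of rank at most $2^kr$. Our basic procedure estimates the average product of two features.

**Algorithm 1: Private product of features $\phi,\psi$**

1. Select each client independently with probability $m/n$. Each selected client sends $2k$ independent compressed copies of its record.
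2. For each selected client, compute $f=\Pi(\hat x_1\otimes\cdots\otimes\hat x_{p-1})$. Replace $f$ by $0$ if $\|f\|^2>LF$, and put $\hat\phi=f\otimes\hat x_p$. Form $\hat\psi$ in the same way from different copies. The constant feature is estimated by $1$.
3. Let $\tilde T=m^{-1}\big(\sum_{i\text{ selected}}\hat\phi_i\otimes\hat\psi_i+\tau G\big)$. Here $G$ is standard Gaussian and $\tau=CL(m/N)\sqrt{2+\ln(2k/\delta)}$.
4. Return the Euclidean projection of $\tilde T$ onto $\operatorname{conv}\{\phi(x)\otimes\psi(x):\|x\|=1\}$.

**Theorem 4.2.** *Algorithm 1 is $(\varepsilon/2k,\delta/2k)$-DP. If $r<d^{k-1}$ or $\psi=1$, it estimates $\frac1n\sum_i\phi(x_i)\otimes\psi(x_i)$ with expected squared error $\tilde O(1/r)$.*

If $r\ge d^{k-1}$, then $x^{\otimes k}$ is itself a feature, and one call with $\psi=1$ solves the problem.

### 4.1 Covering every accuracy level

If $r<d^{k-1}$, the identity may have too large a rank to serve as $\Pi$. The server then learns suitable projections from the data.

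**Algorithm 2: Private tensor train**

1. Set $\phi_1(x)=x$.
2. For $p=1,\dots,k-1$:
   - Run Algorithm 1 on $(\phi_p,\phi_p)$, and view the result as a matrix $\hat C_p$.
   - Let $\Pi_p$ project onto the eigenvectors of $\hat C_p$ with eigenvalue above $1/r$.
   - Set $\phi_{p+1}(x)=(\Pi_px^{\otimes p})\otimes x$.
3. Run Algorithm 1 on $(\phi_k,1)$ to get $\hat M_k$. For $1\le p<k$, run it on $(\phi_p,\phi_{k-p})$ to get $\hat M_p$.
4. Return $\hat M_k+\sum_{p=1}^{k-1}\big((I-\Pi_p)\otimes\Pi_{k-p}\big)\hat M_p$.

Every call uses fresh selections and fresh copies. These do not depend on the projections, so the clients can send everything in a single round.

**Theorem 4.3 (Achievability).** *Let $1\le r\le n$, $b\ge\sqrt d$ and $0<\delta<1$. If (1) and (2) hold, there is a non-interactive $(\varepsilon,\delta)$-DP protocol with budget $(Cb,CB)$ and error $\tilde O(1/r)$.*

**Remark 4.4 (Computation and bias).** For $k=2$, one call to Algorithm 1 suffices. When $r<d$, take $\phi=\psi=x$; Step 4 is then an eigenvalue computation. For $r\ge d^{k-1}$, Step 2 never discards a report and Step 4 can be omitted, which gives an unbiased estimator. In the remaining cases we do not claim that the projection is efficient.

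### 4.2 Lower bounds

**Theorem 4.5.** *There is a constant $r_0=r_0(k)$ with the following property. Let $r_0\le r\le n$. Suppose that a protocol with budget $(b,B)$ has error at most $1/r$ on all datasets with records in $\{\pm d^{-1/2}\}^d$. Then*

$$B\,s^{\,j}\gtrsim d\,r\min(r,d^j)\qquad(0\le j<k)$$

*holds for the following values of $s$.*

1. *For any protocol, private or not: $s=\min(b,d)$.*
2. *For any $(\varepsilon,\delta)$-DP protocol with $\delta\le n^{-2}$: $s=\min(b,d,nB/N^2)$. In this case also $n\varepsilon\ge cN$.*
3. *For any sequential $(\varepsilon,\delta)$-DP protocol with $\delta\le n^{-2}$: $s=t_*$.*

To see the source of the bound, take $r\ge d^{k-1}$ and call a message long if it reaches $t$ bits. After normalization, an accurate output must have total correlation about $N$ with the scores of the records. Short messages supply at most $\sqrt{Bt^{k-1}}$ of it. There are about $B/t$ long messages at most, and privacy allows each to supply only a polylogarithmic amount. Thus

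$$N\lesssim\sqrt{Bt^{k-1}}+B/t\quad\text{for every }t.$$

Optimizing over $t$ gives $B\gtrsim N^{1+1/k}$. Appendix D contains the proof.

## 5 Distributed Covariance and Marginal Estimation

Throughout this section, protocols are sequential unless stated otherwise, $r_0\le r\le n$, and $0<\delta\le n^{-2}$. Solving (2) for $B$ gives the communication cost.

**Corollary 5.1.** *If $n\varepsilon\ge N$ and there is no cap, the optimal total communication for error $\tilde\Theta(1/r)$ is*

$$\tilde\Theta\Big(\max_{0\le j<k}\big(N^j\,d\,r\min(r,d^j)\big)^{1/(j+1)}\Big).$$

*For covariance estimation this is $\tilde\Theta(dr+N^{3/2})$. For $d^{k-1}\le r\le d^k$ it is $\tilde\Theta(N^{1+1/k})$.*

Without privacy the cost is $\tilde\Theta(dr)$. The lower bound is part 1 of Theorem 4.5. For the upper bound, sample $O(r)$ clients and average the products of $k$ compressed copies with $t=d$. This gives Table 1. Having many more than $N/\varepsilon$ clients available changes only the logarithmic factors.

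**Corollary 5.2.** *Let $d^{k-1/2}\le n\varepsilon\le d^k$. Reaching the optimal central error $\tilde\Theta\big(d^k/(n\varepsilon)^2\big)$ takes*

$$\tilde\Theta\big(\varepsilon\,(n\varepsilon)^{1/k}\big)$$

*bits per client on average. For constant $\varepsilon$, this is also optimal among fully interactive protocols.*

This follows by setting $N=n\varepsilon$. For $k=1$ it is the cost $n\varepsilon^2$ found in [1].

**Marginals.** For Boolean records, our loss is the mean squared error of the parity queries, averaged over all $k$-tuples of attributes. A marginal table determines the parity of its attributes. Conversely, it is a fixed linear function of the parities of order at most $k$. Conditions (1) and (2) imply their lower-order versions, and our lower bound uses Boolean records. The same trade-off therefore holds for $k$-way marginals.

**Hard caps.** If the cap is the only constraint, then $B=nb$, and (1) gives $t_*=\min(b,d)$. Condition (2) is then necessary even without privacy. So for $b\ge\sqrt d$ the two constraints do not interact, at any order and for any amount of interaction. What privacy removes is the saving from concentrating an average budget on a few clients.

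**Remaining cases.** We do not prove achievability for caps below $\sqrt d$. When $n\gg N$, parts 2 and 3 of Theorem 4.5 differ, and we do not know whether returning to earlier clients helps.

## A Proof of Lemma 4.1

Adding the reports of the other clients is post-processing, so consider one client. Let $h=2+\ln(1/\delta)$. Let $\Lambda_x$ be the density of $Y_x/\tau+G$ relative to the standard Gaussian $G$.

Gaussian hypercontractivity states that the Ornstein–Uhlenbeck operator with correlation $\rho=(h-1)^{-1/2}$ is a contraction from $L^2$ to $L^h$. This operator sends the density of $Y_x/(\rho\tau)+G$ to $\Lambda_x$. The former density has second moment $\mathbb Ee^{K_x/(\rho\tau)^2}$. Hence, when $\tau^2\ge2hS$,

$$\|\Lambda_x-1\|_h^2\le\mathbb Ee^{(h-1)K_x/\tau^2}-1\le\frac h{\tau^2}\,\mathbb E\big[|K_x|e^{h|K_x|/\tau^2}\big]\le\frac{\sqrt2\,hA}{\tau^2}.$$

With client sampling, the density becomes $1+\gamma(\Lambda_x-1)$. For two records $x,x'$, put

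$$U=\gamma(\Lambda_x-1)-e^\varepsilon\gamma(\Lambda_{x'}-1).$$

The hypothesis on $\tau$ gives $\|U\|_h\le\varepsilon/e$. The smallest additive error in the DP inequality is therefore

$$\mathbb E\big(U-(e^\varepsilon-1)\big)_+\le\varepsilon^{1-h}\,\mathbb E|U|^h\le e^{-h}\le\delta.\qquad\square$$

## B Proof of Theorem 4.2

**Parameters.** Write $\sigma=m/N$ and $\lambda=t^2/d$. Condition (2) with $j=0$ and the bound $N\le r\sqrt d$ give $B/N\ge\sqrt d$. Thus $\sqrt d\le t\le d$ and $\lambda\ge1$. Both $n$ and $B/t_*$ are at least $N$, so $\sigma\ge1$. We also have

$$mt\ge drF,\qquad\text{and hence}\qquad m\ge r,\quad F\le\sigma\sqrt\lambda. \tag{3}$$

If $m=B/t_*$, the first inequality follows from (2). Otherwise $B/t_*>n$, which forces $t_*=d$ because $B\le nb$ and $N\le n$. Then $F=1$ and $mt=nd\ge dr$.

**The compressor.** We have $\|\hat x\|^2=a^2t\le Cd/t$. The variable $\langle\hat x,x\rangle=a\sum_l|\langle u_l,x\rangle|$ has mean $1$. It is an $a\sqrt t$-Lipschitz function of a uniform point on the sphere. The component of $\hat x$ orthogonal to $x$ has a uniform direction and length at most $a\sqrt t$.

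By concentration on the sphere, $w=\hat x-x$ therefore satisfies

$$\mathbb Ew=0,\qquad\|w\|^2\le Cd/t,\qquad\|\langle w,v\rangle\|_q\le C\sqrt{q/t}\,\|v\|\quad(q\ge2). \tag{4}$$

For a set $J$ of tensor positions, let $w_J$ be the tensor product with independent copies of $w$ in the positions of $J$ and $x$ in the others. For every tensor $v$,

$$\|\langle w_J,v\rangle\|_q\le(Cq/t)^{|J|/2}\|v\|. \tag{5}$$

This follows by induction on $|J|$. Apply (4) to one factor conditionally on the others. Then use Minkowski's inequality in the form $\|(\sum_lZ_l^2)^{1/2}\|_q^2\le\sum_l\|Z_l\|_q^2$.

**Privacy.** Primes denote independent copies for the same record. Let

$$H=\langle\hat x,\hat x'\rangle=1+\langle w,x\rangle+\langle\hat x,w'\rangle.$$

By (4), $\|H\|_q\le C(1+\sqrt{q/\lambda})$. For even $q$ and $U=\hat x_1\otimes\cdots\otimes\hat x_{p-1}$,

$$\mathbb E\langle\Pi U,\Pi U'\rangle^q=\|\Pi^{\otimes q}\,\mathbb EU^{\otimes q}\|^2\le\|\mathbb EU^{\otimes q}\|^2=(\mathbb EH^q)^{p-1}.$$

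Replacing $f$ by zero can only reduce $|\langle f,f'\rangle|$, and it ensures $|\langle f,f'\rangle|\le LF$. Therefore

$$\|\langle\hat\phi,\hat\phi'\rangle\|_q\le\min\big(\|H\|_q^{p-1},LF\big)\,\|H\|_q.$$

For $q\le2\lambda$ this is at most $C$. For $q>2\lambda$ it is at most $CLF\sqrt{q/\lambda}\le CL\sigma\sqrt q$, by (3).

The overlap $K$ of the report $\hat\phi\otimes\hat\psi$ is a product of two independent variables of this kind. Thus $\|K\|_2\le C$, and $\|K\|_q\le CL^2\sigma^2q$ for all even $q$. Lemma 4.1 applies with $A=C$, $S=CL^2\sigma^2$ and $\gamma=m/n$. Condition (1) gives $\gamma/\varepsilon\le\sigma$, so the chosen $\tau$ suffices.

**Discarded reports.** Expand $\Pi U=\sum_J\Pi w_J$. By (4), $\|\Pi w_J\|^2\le(Cd/t)^{|J|}$. Applying (5) to an orthonormal basis of the range of $\Pi$ gives

$$\big\|\,\|\Pi w_J\|\,\big\|_q^2\le2^kr\,(Cq/t)^{|J|}.$$

Let $\mathcal G_i$ be the event that $\|\Pi w_J\|^2\le4^{-k}LF$ for every $J$ and both features of client $i$. Markov's inequality with $q=C\ell$ gives $\Pr(\mathcal G_i^c)\le n^{-2}d^{-k}$.

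If all $\mathcal G_i$ hold, no report is discarded. The squared error never exceeds $4$, so discarding changes its expectation by at most $4/n\le4/r$. We may therefore analyze accuracy with no discarding.

**Projection.** Write $\phi(x)\otimes\psi(x)=Qx^{\otimes\nu}$, where $Q$ is an orthogonal projection and $\nu\le2k$. Replacing $G$ by $QG$ does not change the output. Let $T$ be the target and $\hat T$ the output.

Suppose that $\tilde T-T=\xi'+\xi''$, with $\xi''$ in the range of $Q$. Since $T$ lies in the convex hull of Step 4,

$$\|\hat T-T\|^2\le\langle\tilde T-T,\hat T-T\rangle\le\|\xi'\|\,\|\hat T-T\|+2\|\xi''\|_{\rm inj}.$$

Consequently,

$$\|\hat T-T\|^2\le\|\xi'\|^2+4\|\xi''\|_{\rm inj}. \tag{6}$$

The difference $\tilde T-T$ has a bounded number of terms: the client sampling error, the Gaussian noise, and

$$\xi_J=\frac1m\sum_iI_i\,Qw_{i,J},\qquad\emptyset\ne J\subseteq[\nu].$$

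By (6), it suffices to show that each term has either expected squared norm or expected injective norm $\tilde O(1/r)$.

**Sampling and noise.** The sampling term has expected squared norm at most $1/m\le1/r$. If $r\ge d^{k-1}$, then $\psi=1$ and $\nu\le k$, so the noise has expected squared norm at most $C\tau^2d^k/m^2\lesssim d^k/N^2=1/r$.

In the other case we use a net. There is a set of $e^{Cd}$ unit product tensors on which the maximum determines the injective norm within a factor of $2$. So the noise has expected injective norm at most $C\tau\sqrt d/m\lesssim\sqrt d/N=1/r$.

**Low-order terms.** Let $j=|J|$. If $j\le k$ and $d^{j-1}\le r$, then $F\ge(d/t)^{j-1}$. Independence, (3) and (4) give

$$\mathbb E\|\xi_J\|^2\le C(d/t)^j/m\le C/r.$$

**High-order terms.** In every other case, $j\ge2$, $r<d^{k-1}$ and $F\ge r/t^{j-1}$. Hence $mt^j\ge dr^2$ by (3).

Symmetrize the sum $m\xi_J$ with independent signs $\eta_i$, at the cost of a factor $2$. Then insert the indicators $\mathbf 1_{\mathcal G_i}$. This changes the expected norm by at most $n(Cd)^kn^{-2}d^{-k}\le C$.

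Fix a unit product tensor $y$, and let $Z=\mathbf 1_{\mathcal G_i}\langle Qw_{i,J},y\rangle$. We have two bounds:

$$\|Z\|_q\le(Cq/t)^{j/2},\qquad\|Z\|_q\le CLF(1+q/t).$$

The first is (5). For the second, $Z$ factors into at most two projected factors, whose product is at most $LF$ on $\mathcal G_i$, and at most two independent factors of the form $\langle x,y_l\rangle$ or $\langle w,y_l\rangle$.

Use the first bound for $q\le t$ and the second for $q>t$. This gives $\|Z\|_q\le CLFq/t$ for all $q\ge2$. Thus $\mathbb Ee^{2\beta_0|Z|}\le2$ for $\beta_0=ct/(LF)$. Since $\mathbb EZ^4\le Ct^{-2j}$, the Cauchy–Schwarz inequality yields, for $0<\beta\le\beta_0$,

$$\mathbb Ee^{\beta\eta_iI_iZ}\le1+\frac mn\beta^2\,\mathbb E\big[Z^2e^{\beta|Z|}\big]\le\exp\Big(C\frac mn\beta^2t^{-j}\Big).$$

The expected maximum of the sum over the net is therefore at most $Cd/\beta+Cm\beta t^{-j}$. Optimize over $\beta\le\beta_0$ and divide by $m$:

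$$\mathbb E\|\xi_J\|_{\rm inj}\le C\sqrt{\frac d{mt^j}}+\frac{CLdF}{mt}+\frac Cm\le\frac{CL}r.\qquad\square$$

## C Proof of Theorem 4.3

There are at most $2k-1$ calls to Algorithm 1. Each client sends at most $4k^2t\le Cb$ bits, and the expected total is at most $4k^2mt\le CB$.

Each $\hat C_p$ is positive semidefinite with trace at most $1$. So $\Pi_p$ has rank at most $r$, and every $\phi_p$ is a feature. Privacy follows from Theorem 4.2 and adaptive composition.

For $r\ge d^{k-1}$, accuracy is Theorem 4.2. Now let $r<d^{k-1}$, and write $\mathbb E_x$ for the average over the dataset.

Put $\Pi_0=1$, $\phi_0=1$ and $\rho_p(x)=(I-\Pi_p)\phi_p(x)$. The range of $\Pi_p$ lies in that of $\Pi_{p-1}\otimes I$. Hence $\Pi_px^{\otimes p}=\Pi_p\phi_p(x)$, and telescoping gives

$$x^{\otimes q}=\Pi_q\phi_q(x)+\sum_{p=1}^q\rho_p(x)\otimes x^{\otimes(q-p)}\qquad(q<k).$$

Take $q=k-1$ and tensor with $x$. Then apply the identity again to each trailing power of $x$:

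$$x^{\otimes k}=\phi_k+\sum_{p=1}^{k-1}\rho_p\otimes\Pi_{k-p}\phi_{k-p}+\sum_{\substack{p,q\ge1\\p+q\le k}}\rho_p\otimes\rho_q\otimes x^{\otimes(k-p-q)}. \tag{7}$$

By Theorem 4.2, Algorithm 2 estimates the average of the first two parts of (7) with error $\tilde O(1/r)$. It remains to bound the last part.

Let $C_p=\mathbb E_x\phi_p\phi_p^\top$ and $D_p=\mathbb E_x\rho_p\rho_p^\top=(I-\Pi_p)C_p(I-\Pi_p)$. The discarded eigenvalues of $\hat C_p$ are at most $1/r$ and sum to at most $1$. Thus

$$\|D_p\|\le\|C_p-\hat C_p\|+r^{-1/2},\qquad\text{so}\qquad\mathbb E\|D_p\|^2\lesssim1/r.$$

Since $|\langle x,x'\rangle|\le1$,

$$\big\|\mathbb E_x\,\rho_p\otimes\rho_q\otimes x^{\otimes(k-p-q)}\big\|^2\le\mathbb E_{x,x'}\big|\langle\rho_p(x),\rho_p(x')\rangle\langle\rho_q(x),\rho_q(x')\rangle\big|\le\|D_p\|\,\|D_q\|.$$

The right side has expectation $\tilde O(1/r)$. $\square$

## D Proof of Theorem 4.5

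### D.1 A family of distributions

Fix $0\le j<k$ and positive integers $p,d_0\le d$, and let $R=p^j$. For $\theta\in\mathbb R^{d_0\times R}$ with rows $\theta_a$, define a law $P_\theta$ on $(z_1,\dots,z_j,y)$ as follows. Draw $z_1,\dots,z_j$ independently and uniformly from $\{\pm1\}^p$, and put

$$u=R^{-1/2}z_1\otimes\cdots\otimes z_j.$$

For $j=0$, set $u=1$. Given $u$, draw $y\in\{\pm1\}^{d_0}$ with independent coordinates of means $\tanh\langle\theta_a,u\rangle$. The target and the score are

$$\mu(\theta)=d_0^{-1/2}\,\mathbb E_\theta[y\otimes u],\qquad S=\nabla_\theta\ln P_\theta=\big(y-\mathbb E_\theta[y\mid u]\big)\otimes u.$$

We have $\|u\|=1$, $\|S\|\le2\sqrt{d_0}$, $\mathbb E_\theta S=0$ and $\mathbb E_\theta SS^\top\preceq I/R$.

Let $v\in\mathbb R^{d_0\times R}$ have norm $1$, and let $q\ge2$. Given $u$, Hoeffding's inequality bounds the $L^q$ norm of $\langle v,S\rangle$ by $C\sqrt q\,\|vu\|$. Bonami's inequality states that $\|f\|_q\le q^{j/2}\|f\|_2$ for degree-$j$ polynomials of uniform signs. Applying it to the coordinates of $vu$, and also using $\|vu\|\le1$, we get

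$$\|\langle v,S\rangle\|_q^2\le Cq\min(q,p)^j/R. \tag{8}$$

For an event $\mathcal A$, put $\Lambda=\ln(e/P_\theta(\mathcal A))$. Hölder's inequality and (8) with $q=2\Lambda$ give

$$\mathbb E_\theta[SS^\top\mid\mathcal A]\preceq\frac{C\Lambda\min(\Lambda,p)^j}R\,I. \tag{9}$$

**Proposition D.1.** *Let $\theta$ be standard Gaussian, and give $n$ clients independent samples $X_i\sim P_\theta$. Suppose that a protocol with cap $b$ sends at most $B$ bits in expectation. Suppose also that its output $M$ satisfies*

$$\mathbb E\|M-\mu(\theta)\|^2\le\alpha^2\le2^{-10}/R.$$

*Both expectations include $\theta$. Put $N_0=\sqrt{d_0R}/\alpha$. Then:*

1. *$B\min(b,p)^j\gtrsim N_0^2$.*
2. *If the protocol is $(\varepsilon,\delta)$-DP with $\delta\le n^{-2}$, then $n\varepsilon\ge N_0/8$ and $B\min(b,p,nB/N_0^2)^j\gtrsim N_0^2$.*
3. *If it is also sequential, then $B\min(b,p,B/N_0)^j\gtrsim N_0^2$.*

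**Proof.** Let $\Delta=M-\mu(\theta)$, and let $S_i$ be the score of $X_i$.

**Step 1: accuracy forces correlation.** Let $\mathcal E$ be any event determined by the samples and $\omega$, with $\Pr(\mathcal E)\ge15/16$. Put $h=\mathbf 1_{\mathcal E}\Delta$. Integration by parts in $\theta$, with the samples and $\omega$ fixed, gives

$$\mathbb E\Big\langle h,\sum_iS_i\Big\rangle=\mathbb E[\mathbf 1_{\mathcal E}\operatorname{div}\mu(\theta)]+\mathbb E\langle h,\theta\rangle.$$

Here $\operatorname{div}\mu=d_0^{-1/2}\sum_a\mathbb E_u\operatorname{sech}^2\langle\theta_a,u\rangle$ lies in $[0,\sqrt{d_0}]$. Its mean is at least $\sqrt{d_0/3}$, because $\operatorname{sech}^2z\ge e^{-z^2}$. Also $|\mathbb E\langle h,\theta\rangle|\le\alpha\sqrt{d_0R}\le\sqrt{d_0}/32$. Therefore

$$\mathbb E\Big\langle h,\sum_iS_i\Big\rangle\ge\tfrac38\sqrt{d_0}. \tag{10}$$

**Step 2: privacy bounds each correlation.** Assume DP. Let $\mathbb P$ be the law of $(\theta,X_i,M)$. Let $\mathbb Q$ be its law when the protocol receives an independent copy of $X_i$ in place of $X_i$. These laws satisfy the DP inequality in both directions.

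Their densities $f,g$ obey

$$|f-g|\le(e^\varepsilon-1)g+(f-e^\varepsilon g)_++(g-e^\varepsilon f)_+.$$

Each of the last two terms has integral at most $\delta$. The variable $Z_i=\langle\Delta,S_i\rangle$ has mean zero under $\mathbb Q$. Hence

$$\mathbb E_{\mathbb P}Z_i\le2\varepsilon\,\mathbb E_{\mathbb Q}|Z_i|+\sqrt{\delta\,\mathbb E_{\mathbb P}Z_i^2}+\sqrt{\delta\,\mathbb E_{\mathbb Q}Z_i^2}\le\frac{2\varepsilon\alpha}{\sqrt R}+\frac{4\alpha\sqrt{d_0}}n.$$

Sum over $i$ and use (10) with $\mathcal E$ the sure event. This gives $n\varepsilon\ge N_0/8$.

By (8), the event $\mathcal B_i=\{|Z_i|>C\ell^k\|\Delta\|/\sqrt R\}$ has $\mathbb Q$-probability at most $n^{-2}$. Its $\mathbb P$-probability is then at most $4n^{-2}$. By Cauchy–Schwarz,

$$\sum_i\mathbb E\big[|Z_i|\mathbf 1_{\mathcal B_i}\big]\le4\alpha\sqrt{d_0}\le\tfrac18\sqrt{d_0}. \tag{11}$$

**Step 3: the information in the first $t$ bits.** Condition on $(\theta,\omega)$. At every moment the posterior of the samples is a product measure. Its $i$-th factor is $P_\theta$ conditioned on a set $\mathcal A_i$, which changes only when client $i$ speaks.

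Fix $t\in\{1,2,\dots,\infty\}$, and freeze $\mathcal A_i$ once client $i$ has sent $t$ bits. Let $b_i\le\min(t,b)$ count its bits up to that point. Define

$$a_i=\mathbb E_\theta[S\mid\mathcal A_i],\qquad A_i=\mathbb E_\theta[SS^\top\mid\mathcal A_i].$$

These are bounded martingales, and at most one client's pair changes at each step. Orthogonality of increments shows that their final values satisfy

$$\mathbb E\Big\|\sum_ia_i\Big\|^2=\sum_i\mathbb E\|a_i\|^2=:V.$$

Each bit from client $i$ multiplies $1/P_\theta(\mathcal A_i)$ by a factor of conditional mean at most $2$. So $2^{-b_i}/P_\theta(\mathcal A_i)$ is a supermartingale. Outside an event of probability $n^{-2}d^{-k}$, it follows that $\ln(e/P_\theta(\mathcal A_i))\le b_i+C\ell$ for all $i$.

Write $\kappa=\min(t,b,p)^j$. Outside that event, (9) gives

$$a_ia_i^\top\preceq A_i\preceq C\ell^k\max(b_i,1)\,\frac\kappa R\,I. \tag{12}$$

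Also, $a_i=0$ when $b_i=0$, and always $\|a_i\|^2\le4d_0$. Hence $V\lesssim(B\kappa+1)/R$.

**Step 4: splitting long and short messages.** From now on, let $\mathcal E$ be the event that at most $16B$ bits are sent. We must have $B\ge1/16$. Otherwise no bit is sent on $\mathcal E$, and the left side of (10) is zero.

Call a client *long* if it sends at least $t$ bits. On $\mathcal E$ there are at most $m_0=16B/t$ long clients. For every other client, $a_i$ is the final posterior mean of $S_i$. With $W=\sum_{i\text{ long}}a_i$, this gives

$$\mathbb E\Big\langle h,\sum_iS_i\Big\rangle=\mathbb E\Big\langle h,\sum_ia_i\Big\rangle-\mathbb E\langle h,W\rangle+\mathbb E\sum_{i\text{ long}}\langle h,S_i\rangle.$$

If $t=\infty$, the last two terms vanish. Then (10) gives $\alpha\sqrt V\ge\frac38\sqrt{d_0}$, which proves part 1 without using privacy.

For finite $t$, use (11) on the last term. Together with (10), this yields

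$$N_0\lesssim\sqrt{B\kappa}+\min(n,m_0)+\sqrt{R\,\mathbb E[\mathbf 1_{\mathcal E}\|W\|^2]}. \tag{13}$$

The vector $W$ accounts for the bias that the protocol can create by choosing which clients become long.

**Step 5: bounding $W$ for sequential protocols.** At the start of a client's turn, its sample has law $P_\theta$. Let $\pi$ be the conditional probability that it becomes long. Its contribution to $W$ has conditional mean $\mathbb E[\mathbf 1_{\rm long}S_i\mid\text{past}]$. By (9), this mean has norm at most

$$C\pi\ln^{k/2}(e/\pi)/\sqrt R\le C\ell^k(\pi+1/n)/\sqrt R.$$

The centered contributions form a martingale with second moment at most $V$.

It remains to bound the sum of the probabilities $\pi$. Stop this sum at the first turn after which the number of long clients exceeds $m_0$. This changes nothing on $\mathcal E$. The stopped count is at most $m_0+1$. Its difference from the stopped sum is a martingale with second moment at most $m_0+1$. So the stopped sum has $L^2$ norm at most $2(m_0+1)$.

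Substituting in (13), we obtain

$$N_0\lesssim\sqrt{B\kappa}+B/t. \tag{14}$$

**Step 6: bounding $W$ for general protocols.** Let $\Gamma=C\ell^kt\kappa/R$. Lieb's theorem states that $A\mapsto\operatorname{tr}\exp(H+\ln A)$ is concave on positive definite matrices for every fixed symmetric $H$. Only one $A_i$ changes at each step. Therefore

$$\operatorname{tr}\exp\Big(\sum_i\ln(I+A_i/\Gamma)\Big)$$

is a supermartingale. Its initial value is at most $d_0R\,e^{n/(R\Gamma)}$.

When (12) holds, $A_i\preceq\Gamma I$, and so $\ln(I+A_i/\Gamma)\succeq A_i/(2\Gamma)$. By Markov's inequality, outside an event of probability $2n^{-2}d^{-k}$,

$$\Big\|\sum_iA_i\Big\|_{\rm op}\le2n/R+C\Gamma\ell.$$

On $\mathcal E$, Cauchy–Schwarz gives $\|W\|^2\le m_0\|\sum_ia_ia_i^\top\|_{\rm op}\le m_0\|\sum_iA_i\|_{\rm op}$. On the exceptional event, use $\|W\|^2\le4n^2d_0$. Now (13) becomes

$$N_0\lesssim\sqrt{B\kappa}+\sqrt{nB/t}. \tag{15}$$

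**Step 7: choosing $t$.** In (14), take the least positive integer $t$ for which the second term, including its hidden factor, is at most $N_0/2$. Then $B\kappa\gtrsim N_0^2$.

If $t>1$, minimality gives $t\lesssim B/N_0$. If $t=1$, the same holds because $B\gtrsim N_0^2\ge N_0$. This proves part 3. The same choice in (15) gives $t\lesssim nB/N_0^2$, which proves part 2. $\square$

### D.2 Reduction from moment estimation

Let $\rho=\min(r,d^{k-1})$, so that $N^2=dr\rho$. Since $s\le d$, the desired inequality for the largest $j$ with $d^j<\rho$ implies it for all smaller $j$. It therefore suffices to treat two cases:

- (a) $d^j\ge\rho$;
- (b) $d^j<\rho\le d^{j+1}$, which forces $j\le k-2$.

Let $d_0$ be the largest power of two not exceeding $d/(k+2)$. Let $p\le d_0$ be the largest power of two with $p^j\le r/r_0$. In case (a), set $g=1$. In case (b), let $g\le d_0$ be the largest integer with $gp^j\le r/r_0$. In both cases,

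$$p^j\asymp\min(r,d^j),\qquad gp^j\asymp\rho. \tag{16}$$

Form $g$ groups of $n_0=\lfloor n/g\rfloor$ clients, and give any remaining clients a fixed Boolean record. Group $\nu$ receives samples from $P_{\theta^\nu}$, where the $\theta^\nu$ are independent standard Gaussian matrices.

Encode each sample as a sign vector with the following blocks of length $d_0$:

- the vector $y$;
- each $z_l$, repeated $d_0/p$ times;
- row $\nu$ of a Hadamard matrix;
- a block of ones.

Pad with ones to length $d$, and divide by $\sqrt d$.

Linear maps of norm one extract from this record the quantities $y/\sqrt{d_0}$, $z_l/\sqrt p$, $e_\nu$ and $1$, each multiplied by $\sqrt{d_0/d}$. A tensor product of $k$ such maps sends $x^{\otimes k}$ to

$$(d_0/d)^{k/2}\,d_0^{-1/2}\,y\otimes u\otimes e_\nu.$$

In case (a) we omit the factor $e_\nu$. The output of the protocol thus estimates all $g$ group averages of $d_0^{-1/2}y\otimes u$ with total squared error at most $Cg^2/r$.

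Each group average is within expected squared distance $1/n_0\le2g/r$ of $\mu(\theta^\nu)$. By averaging, some group has error at most $\alpha^2=C_1g/r$ and expected communication at most $3B/g$. The constant $C_1$ does not depend on $r_0$. Taking $r_0=2^{10}C_1$ therefore ensures $\alpha^2\le2^{-10}/p^j$.

Let the server simulate all other clients with its own coins. This preserves privacy, the cap and sequentiality. Proposition D.1 now applies to the chosen group, with $n_0$ clients, budget $3B/g$ and $N_0^2=d_0p^jr/(C_1g)$. By (16),

$$gN_0\asymp N,\qquad gN_0^2\asymp dr\min(r,d^j).$$

It follows that $(3B/g)/N_0\asymp B/N$ and $n_0(3B/g)/N_0^2\asymp nB/N^2$. Multiply the conclusions of Proposition D.1 by $g$ and use $p\le d$. This gives the three parts of Theorem 4.5. $\square$
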